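# Type-I Causal Inference: Information Rates When the Treatment Is Just Another Binary Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alaa and van der Schaar call a prior *Type-I* if it handles the treatment indicator like any other feature, and they argue that such priors are suboptimal. We formalize this property as symmetry in the binary features, and determine the best information rate of *any* procedure that has it, Bayesian or not. Our model has $d$ continuous features, at least one binary feature besides the treatment, and Gaussian noise of known variance. The design density is bounded above and below but need not be smooth. The response surfaces have Hölder smoothness $\alpha\le1$, and the causal effect has smoothness $\tau\ge\alpha$. Up to constants, the optimal Type-I rate is the unrestricted minimax rate plus a term equal to $n^{-4\alpha/(4\alpha+d)}$ for $\alpha\le d/6$, to $n^{-8\alpha/(2\alpha+3d)}$ for $d/6\le\alpha\le d/2$, and to $1/n$ otherwise. Consequently, all Type-I procedures are polynomially suboptimal if and only if $d/\tau<\min\{2,\ d/(2\alpha)-1\}$. The lower bound holds under arbitrarily mild, fixed selection bias. The upper bound comes from an algorithm that merges estimates of the effects of several treatments into one regression function.

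## I. Introduction

A common way to estimate individualized causal effects is to append the treatment indicator to the features, fit one regression function, and subtract its predictions at the two treatment values. The fitting algorithm is never told which column is the treatment. Alaa and van der Schaar [1] call this a *Type-I* structure, and contrast it with *Type-II* structures, which give the treatment a role of its own. It is also known as the S-learner [2].

Particular Type-I methods are known to perform poorly. It is less clear whether the structure itself is at fault. Every effect estimate is the difference of two slices of some regression function, so a sufficiently good regression algorithm might estimate the effects of all its binary inputs optimally at once.

We show that this can be impossible. The effects that a single function assigns to two binary inputs must agree on their interaction. Under selection bias, optimal estimates of the two effects can disagree on it, and the data may not reveal which one is right. We compute the exact order of the resulting loss for response surfaces of smoothness at most one.

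## II. Summary of the Results

All results concern the model of Section IV, with $0<\alpha\le1$ and $\alpha\le\tau\le\infty$. The value $\tau=\infty$ means that the effect depends only on the binary features. Define

$$
r_n=n^{-\frac{2}{2+d/\tau}}\vee n^{-\frac{4}{2+d/\alpha+d/\tau}},
\qquad
\rho_n=\begin{cases}
n^{-4\alpha/(4\alpha+d)}, & \alpha\le d/6,\\
n^{-8\alpha/(2\alpha+3d)}, & d/6\le\alpha\le d/2,\\
n^{-1}, & \alpha\ge d/2.
\end{cases}
$$

In Section V, we prove that for $\alpha\le d/2$ no Type-I procedure has an information rate faster than $\rho_n$, however smooth the effect is (Theorem 1). We then verify that the optimal rate without the Type-I restriction is $r_n$. For $\tau=\infty$, a Gaussian prior attains it (Theorem 2).

In Section VI, we show that arbitrary bounded estimates of the effects of all binary inputs can be reconciled at an additive cost of order $\rho_n$ (Theorem 3). Hence the optimal Type-I rate is $r_n\vee\rho_n$, with no logarithmic gap (Theorem 4).

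## III. Related Work

Theorem 3 of [1] asserts that Type-I priors are suboptimal when the two response surfaces have different relevant features. Its proof evaluates the minimax rate of the larger class on which the prior is placed. That rate does not bound the risk over the smaller, true class from below. We take the question and the risk criterion from [1], but use none of its theorems.

Künzel et al. [2] and Hahn et al. [3] discuss the bias of particular single-model methods. Robins and Ritov [4] exhibit failures of procedures that ignore the propensity score. Our lower bound also covers procedures that model it.

The rate in [1] can be improved when the effect is smoother than the surfaces. Gao and Han [5] obtained the rate $\sqrt{r_n}$ in $L_1$, up to logarithms, for $\tau\le1$ and nonsmooth propensities. Kennedy et al. [6] treated pointwise estimation with smooth propensities. Liu and Neykov [7] studied global losses, and Hou and Li [8] studied the role of the design density. These works let the estimator single out the treatment. The exponent in Theorem 2 belongs to this literature, and we prove it only to have an exact benchmark in our model. To our knowledge, Theorems 1, 3 and 4 are new.

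Bickel and Ritov [9] asked when one function estimate can be plugged into several functionals. Cai and Low [10] analyzed linear functionals over unions of convex classes, where the union can be harder than its members. Our obstruction is of that kind, although here it is created by the unknown design.

We also borrow several tools:

- mixtures that correlate the propensity with the outcome [11];
- moment matching and decomposition into clusters of nearby observations [12];
- close matched pairs [5], [12], and matched quadruples, as used in factorial studies [13];
- selection by pairwise tests [14].

## IV. Causal Inference with Several Binary Features

### A. The Neyman–Rubin Causal Model

Fix $d\ge1$, $m\ge2$ and $\kappa>1$. A subject has continuous features $X\in[0,1]^d$ and binary variables $Z\in\{-1,1\}^m$, one of which is the treatment. Let $\mu$ be the uniform law of $(x,z)$, and let $\|\cdot\|$ be the $L_2(\mu)$ norm. The pair $(X,Z)$ has an unknown $\mu$-density $p$ with $1/\kappa\le p\le\kappa$. We observe $n$ independent copies of $(X,Z,Y)$, where

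$$Y=f(X,Z)+\epsilon,\qquad \epsilon\sim\mathcal N(0,1)\ \text{independent of }(X,Z).$$

Write $\partial_jg$ for the value of $g$ at $z_j=1$ minus its value at $z_j=-1$. If $Z_j$ is the treatment, the individualized effect is $T_j=\partial_jf$. As in [1], assignment is unconfounded and the two potential outcomes have independent errors. Their difference therefore has conditional law $\mathcal N(T_j,2)$.

Let $H^\beta$ be the unit Hölder ball on $[0,1]^d$, and let $H^\infty$ denote the constants in $[-1,1]$. For $0<\alpha\le1$ and $\alpha\le\tau\le\infty$, put

$$
\begin{aligned}
\mathcal M&=\{(p,f): f(\cdot,z)\in H^\alpha\text{ for all }z\},\\
\mathcal M_j^\tau&=\{(p,f)\in\mathcal M: T_j(\cdot,z)\in H^\tau\text{ for all }z\}.
\end{aligned}
$$

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,m,\kappa,\alpha,\tau)$.

### B. Type-I Procedures

A *procedure* maps the data, and possibly a random seed, to a distribution $\Pi_n$ over regression functions. Posteriors are procedures, even when the prior depends on $n$ or on the data. Point estimates are procedures as well.

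**Definition 1 (Type-I procedure).** A procedure is *Type-I* if permuting the $m$ binary columns of the data permutes the binary arguments of its output in the same way, in distribution over the seed.

The definition includes the posterior and the posterior mean of every prior on $f$, or on $(p,f)$, that is symmetric in the binary coordinates. It also includes Gaussian processes, tree ensembles and neural networks whose fitting and tuning treat the columns symmetrically. It excludes causal forests and balancing networks, which use the identity of the treatment during training.

### C. Information Rates

Following [1], the risk for treatment $j$ is

$$
\mathbb D_{n,j}(\Pi_n;p,f)=\mathbb E\int D_{\rm KL}\Big(\mathcal N(T_j,2)\,\Big\|\int\mathcal N(\partial_jg,2)\,d\Pi_n(g)\Big)\,p\,d\mu .
$$

For a point estimate $\hat f$, this equals $\frac14\mathbb E\int(\partial_j\hat f-T_j)^2p\,d\mu$. All our results therefore hold for mean squared error (PEHE) too. The optimal rates without and with the restriction are

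$$
I_n^*=\inf_{\Pi_n}\ \sup_{\mathcal M_1^\tau}\mathbb D_{n,1},
\qquad
I_n^{\rm I}=\inf_{\Pi_n\text{ Type-I}}\ \sup_{\mathcal M_1^\tau}\mathbb D_{n,1}.
$$

## V. Limits on the Information Rate

**Theorem 1 (The Type-I barrier).** *Let $\alpha\le\min\{1,d/2\}$. Every procedure satisfies*

$$\sup_{\mathcal M_1^\infty}\mathbb D_{n,1}+\sup_{\mathcal M_2^\infty}\mathbb D_{n,2}\ \ge\ c\,\rho_n,$$

*even if $X$ is known to be uniform. In particular, $I_n^{\rm I}\gtrsim\rho_n$ for every $\tau\ge\alpha$.*

**Proof.** See Appendix A. ∎

The proof constructs two random populations that cannot be reliably distinguished. In the first, the effect of $Z_1$ is exactly $\eta z_2$, with $\eta^2\asymp\rho_n$. In the second, $Z_2$ has no effect at all. An analyst who fits the two effects separately can report both answers, and each is exact in its own population. No single regression function has both effects, because they imply different interactions.

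The next theorem gives the benchmark.

**Theorem 2 (Unrestricted rates).** *For $0<\alpha\le1$ and $\alpha\le\tau\le\infty$, we have $I_n^*\asymp r_n$. The rate is attained by a bounded point estimate. For $\tau=\infty$, it is also attained by the posterior of a Gaussian prior that depends on $n$ but not on $p$.*

**Proof.** See Appendix B. ∎

Thus, for $\tau=\infty$ and $\alpha<d/2$, a Gaussian prior that singles out the treatment has rate $n^{-4\alpha/(2\alpha+d)}$. It beats every Type-I procedure by a power of $n$.

## VI. Rate-optimal Type-I Inference

To reach the barrier, we estimate the effect of each binary input separately and then resolve the disagreements. This can be done with no extra smoothness assumption on the effects.

**Theorem 3 (Reconciliation).** *Let $0<\alpha\le1$. Let $t_1,\dots,t_m$ be given functions bounded by $2$, where $t_j$ does not depend on $z_j$. There is an estimator $\hat f$ such that, for all $(p,f)\in\mathcal M$ and all $j$,*

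$$\mathbb E\|\partial_j\hat f-T_j\|^2\le C\big(\|t_j-T_j\|^2+\rho_n\big).$$

**Proof.** See Appendix C. ∎

The algorithm compares candidates using subjects who share a cell of side $h$, which incurs squared bias $h^{2\alpha}$. It has two ways to do so:

1. About $n^2h^d$ matched pairs measure the squared error of a candidate, with fluctuation $(n^2h^d)^{-1/2}$.
2. About $n^4h^{3d}$ matched quadruples measure the disputed interaction directly, with variance $(n^4h^{3d})^{-1}$.

The first is better for $\alpha<d/6$ and the second for $\alpha>d/6$. This explains the elbow in $\rho_n$.

**Theorem 4 (Optimal Type-I rates).** *For $0<\alpha\le1$ and $\alpha\le\tau\le\infty$,*

$$I_n^{\rm I}\asymp r_n\vee\rho_n .$$

*The ratio $I_n^{\rm I}/I_n^*$ grows as a positive power of $n$ if*

$$\frac d\tau<\min\Big\{2,\ \frac d{2\alpha}-1\Big\},$$

*and is bounded otherwise.*

**Proof.** See Appendix D. ∎

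When $\tau=\alpha$, Type-I procedures attain the rate $n^{-2\alpha/(2\alpha+d)}$ of [1]. As $\tau$ grows, they keep pace with unrestricted procedures up to a threshold and then stop improving. Table I gives examples.

**Table I. Optimal information rates for Lipschitz surfaces ($\alpha=1$).**

| $d$ | Both rates, $\tau=1$ | Gap exactly when | Type-I, $\tau=\infty$ | Unrestricted, $\tau=\infty$ |
|---|---|---|---|---|
| 3 | $n^{-2/5}$ | $\tau>6$ | $n^{-8/11}$ | $n^{-4/5}$ |
| 4 | $n^{-1/3}$ | $\tau>4$ | $n^{-4/7}$ | $n^{-2/3}$ |
| 6 | $n^{-1/4}$ | $\tau>3$ | $n^{-2/5}$ | $n^{-1/2}$ |
| 12 | $n^{-1/7}$ | $\tau>6$ | $n^{-1/4}$ | $n^{-2/7}$ |

Selection bias is what causes the gap. If $p\equiv1$, then $4Z_jZ_kY$ is an unbiased observation of $\partial_j\partial_kf$ given the remaining features. The second comparison in Appendix C can then use all $n$ subjects, and Theorem 3 holds with $1/n$ in place of $\rho_n$. Theorem 1, in contrast, holds for every fixed $\kappa>1$.

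## VII. Conclusions

For surfaces of smoothness at most one and nonsmooth propensities, treating the treatment as an ordinary binary feature has a cost that we have determined up to constants. The cost is polynomial precisely when the surfaces are rough enough and the effect is smooth enough, as quantified in Theorem 4. No symmetric choice of prior or tuning rule avoids it.

We have not determined the rates for $\alpha>1$, for smooth propensities, or for unknown noise laws. Our optimal Type-I procedure is a point estimate, and we do not know whether the posterior of a symmetric prior can match it.

## Appendix A: Proof of Theorem 1

In this appendix, $z=(a,b)\in\mathcal Z=\{-1,1\}^2$ denotes the first two binary variables. The others are independent fair signs that do not affect $f$.

### 1) Random propensities

Give each cell $i+[0,1)^d$, $i\in\mathbb Z^d$, an independent vector $\pi^i=(\pi^i_z)_{z\in\mathcal Z}$. Each is uniform on a ball centered at $(\frac14,\frac14,\frac14,\frac14)$ in the hyperplane $\sum_z\pi_z=1$. The radius is small enough that $1/\kappa\le4\pi^i_z\le\kappa$. Write $\pi(u)=\pi^i$ for $u$ in cell $i$.

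For $k\in\mathbb Z^d$, let $\varphi_k(u)=\prod_{l=1}^d(1-|u_l-k_l|)_+$. These functions sum to one. If $\varphi_k(u)>0$, then $k$ is a corner of every cell whose closure contains $u$.

Each vertex $k$ is a corner of $s=2^d$ cells, whose vectors we denote by $\pi^{[k]}$. Given a polynomial $A$ that is symmetric in its $s$ vector arguments, its *local field* is

$$u\mapsto\sum_k\varphi_k(u)A(\pi^{[k]}).$$

Local fields are bounded and Lipschitz, uniformly in $\pi$.

The first lemma hides an interaction from every group of at most three subjects, to first order.

**Lemma A1.** *There are local fields $F^1_z,F^2_z,\ell_z$, $z\in\mathcal Z$, with the following properties.*

*(i) $F^1_{(a,b)}-ab$ does not depend on $a$, and $F^2_{(a,b)}$ does not depend on $b$.*

*(ii) For $1\le r\le3$, all points $u^1,\dots,u^r$ and all labels $z^1,\dots,z^r$,*

$$\mathbb E\Big[(F^1_{z^1}-F^2_{z^1})(u^1)\prod_{l=1}^r\pi_{z^l}(u^l)\Big]=0.$$

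*(iii) $\mathbb E[\pi_z(u)\ell_{z'}(u)]=\mathbf 1\{z=z'\}$, and $\mathbb E[\pi_z(u)F^w_z(u)]=0$ for $w=1,2$.*

**Proof.** Let $\pi^1,\dots,\pi^s$ be the vectors around one vertex. Consider $\mathbb R^{\mathcal Z}$-valued polynomials on the product of their hyperplanes, with inner product $\langle v,v'\rangle=\sum_z\mathbb E[v_zv'_z]$. Let $\mathcal V$ be the finite-dimensional space of those of the form

$$v_z=\sum_{i=1}^s\pi^i_z\,q_{i,z},\qquad \deg q_{i,z}\le2 .$$

Put $\chi_z=ab$. Let $P$ be the pointwise orthogonal projection onto $\chi^\perp=\operatorname{span}\{1,a,b\}$. We claim that

$$v\in\mathcal V,\quad Pv=0\quad\Longrightarrow\quad\langle\chi,v\rangle=0. \tag{A.1}$$

If $Pv=0$, then $v_z=\chi_zQ$ for a single polynomial $Q$ of degree at most three. Number the four labels, and set $y_l=(\pi^i_l)_{i\le s}\in\mathbb R^s$. Then $y_1,y_2,y_3$ are free coordinates and $y_4=\mathbf 1-y_1-y_2-y_3$. By the form of $v$, the polynomial $Q$ vanishes whenever any one of the four vectors $y_l$ is zero.

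The conditions for $l=1,2,3$ force every monomial of $Q$ to contain a coordinate of each of $y_1,y_2,y_3$. Hence $Q$ is trilinear. The condition for $l=4$ reads

$$Q(y_1,y_2,\mathbf 1)-Q(y_1,y_2,y_1)-Q(y_1,y_2,y_2)=0 .$$

The three terms have different bidegrees, so each vanishes identically. The last two identities make $Q$ alternating. Every monomial of $Q$ therefore involves three distinct cells, and independence gives $\mathbb EQ=4^{-3}Q(\mathbf 1,\mathbf 1,\mathbf 1)=0$. Since $\langle\chi,v\rangle=4\mathbb EQ$, this proves (A.1).

By (A.1), the map $Pv\mapsto-\langle\chi,v\rangle$ is a well-defined linear functional on $P\mathcal V$. Let $A\in P\mathcal V$ represent it. Then

$$\langle\chi+A,v\rangle=0\qquad\text{for all }v\in\mathcal V. \tag{A.2}$$

Permutations of the $s$ cells preserve $\mathcal V$ and the inner product, so by averaging we may take $A$ symmetric. Write $A_z=A_0+aA_1+bA_2$. Let $F^1_z$ and $F^2_z$ be the local fields of $ab+A_0+bA_2$ and $-aA_1$. Then (i) holds.

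For (ii), expand $F^1-F^2$ over the vertices $k$ with $\varphi_k(u^1)>0$, and condition each term on $\pi^{[k]}$. The vector $\pi(u^1)$ is one of those in $\pi^{[k]}$. The conditional expectation of the other $r-1$ factors is a polynomial of degree at most two. Each term thus vanishes by (A.2).

For (iii), let $\bar\pi=s^{-1}\sum_i\pi^i$. The matrix $M=\mathbb E[\bar\pi\bar\pi^\top]$ is invertible because the support of $\bar\pi$ spans $\mathbb R^4$. Let $\ell_z$ be the local field of $(M^{-1}\bar\pi)_z$. Exchangeability gives the first identity.

The number $\bar F_z=\mathbb E[\pi_z(u)F^w_z(u)]$ does not depend on $u$, by exchangeability, or on $w$, by (ii). Subtract the single field $\sum_{z'}\bar F_{z'}\ell_{z'}$ from every $F^w_z$. This gives the second identity and preserves (i) and (ii). ∎

### 2) Masking isolated subjects

Isolated subjects are so numerous that we must match more than their first moments. We do this by adding a baseline that is common to all labels. Let $V$ be uniform on $[-1,1]$ and independent of $\pi$. Let $(\omega_k)_{k\in\mathbb Z^d}$ be further independent variables, uniform on $[0,1]$.

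**Lemma A2.** *Fix an integer $K\ge2$. There are $t_0>0$ and random functions $G^w_t(u)\in[-1,1]$, for $w=1,2$ and $0\le t\le t_0$, with the following properties.*

*(i) They are Lipschitz in $(t,u)$ with a deterministic constant.*

*(ii) $G_t^w(u)$ depends only on the $\pi^i$ and $\omega_k$ whose indices are at sup-distance less than $2$ from $u$.*

*(iii) $\mathbb E[G^w_t(u)\mid\pi]=0$.*

*(iv) $\mathbb E[\pi_z(u)\{tF^w_z(u)+G^w_t(u)\}^r]=\frac14\mathbb EV^r$ for all $z$ and $0\le r\le K$.*

**Proof.** We suppress $w$ and the argument $u$. For $r=2,\dots,K$, define deterministic functions of $(t,u)$ recursively by

$$
\lambda_{r,z}=\tfrac14\mathbb EV^r-\mathbb E[\pi_z(tF_z+V)^r]-\sum_{j=2}^{r-1}\binom rj\sum_{z'}\lambda_{j,z'}\,\mathbb E[\pi_z\ell_{z'}(tF_z)^{r-j}]. \tag{A.3}
$$

The expectations are periodic in $u$, and polynomial in $(t,u)$ on each cell. They are also continuous across cells. Indeed, if $u$ lies in the closures of cells $i$ and $i'$, then exchanging $\pi^i$ and $\pi^{i'}$ leaves every local field at $u$ unchanged. Hence each $\lambda_{r,z}$ is Lipschitz on $[0,1]\times\mathbb R^d$. By induction, it vanishes at $t=0$.

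Choose polynomials $L_2,\dots,L_K$ with $\int_{-1}^1v^rL_j(v)\,dv=\mathbf 1\{r=j\}$ for $0\le r\le K$. For $t_0$ small and $t\le t_0$,

$$q_{t,u,\pi}(v)=\frac12+\sum_{j=2}^K\sum_{z'}\lambda_{j,z'}(t,u)\,\ell_{z'}(u)\,L_j(v)$$

is a probability density on $[-1,1]$. It is at least $1/4$ and has mean zero. Its quantile function is jointly Lipschitz in $t$, $u$ and the quantile level.

Define

$$U(u)=2\operatorname{dist}\Big(\sum_k\min\{1,s\varphi_k(u)\}\,\omega_k,\ \mathbb Z\Big).$$

This field is Lipschitz. At every $u$, some $\omega_k$ has coefficient one, so $U(u)$ is uniform on $[0,1]$ and independent of $\pi$.

Let $G_t(u)$ be the $U(u)$-quantile of $q_{t,u,\pi}$. Properties (i)–(iii) follow. For $2\le j\le K$,

$$\mathbb E[(G_t)^j\mid\pi]=\mathbb EV^j+\sum_{z'}\lambda_{j,z'}\ell_{z'}.$$

For $r\ge2$, the binomial theorem, Lemma A1(iii) and (A.3) now give (iv). The case $r=1$ follows from (iii) and Lemma A1(iii), and $r=0$ is immediate. ∎

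### 3) Two facts about Gaussian mixtures

Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and subadditive over products, and total variation is at most $\mathsf H$.

**Lemma A3.** *Let $\nu_1,\nu_2$ be laws on a Euclidean ball of radius $R$ in $\mathbb R^r$ whose moments agree up to total degree $J\ge0$. Then*

$$\mathsf H^2\big(\nu_1*\mathcal N(0,I),\ \nu_2*\mathcal N(0,I)\big)\le 4e^6R^{2J+2}.$$

**Proof.** We may assume $R\le1$. Translate both laws so that $\nu_2$ has mean zero. Both supports then lie within distance $2R$ of the origin.

Relative to $\mathcal N(0,I)$, the mixtures have densities $p_w(y)=\int e^{y\cdot v-|v|^2/2}d\nu_w(v)$. Jensen's inequality gives $p_2\ge e^{-2}$. With $\nu=\nu_1-\nu_2$,

$$
\mathsf H^2\le e^2\!\int(p_1-p_2)^2d\mathcal N(0,I)=e^2\!\iint e^{v\cdot v'}d\nu(v)\,d\nu(v')\le4e^2\sum_{j>J}\frac{(4R^2)^j}{j!},
$$

because the terms of degree at most $J$ vanish. The last sum is at most $e^4R^{2J+2}$. ∎

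**Lemma A4.** *Let $S$ be a real random variable, let $T\in\mathbb R$, and put $D=D_{\rm KL}(\mathcal N(T,2)\,\|\,\mathbb E\,\mathcal N(S,2))$. Then $|\mathbb Ee^{\mathrm i(S-T)}-1|\le e\sqrt{2D}$.*

**Proof.** At frequency one, the two characteristic functions are $e^{-1}e^{\mathrm iT}$ and $e^{-1}\mathbb Ee^{\mathrm iS}$. They differ by at most twice the total variation distance. Pinsker's inequality bounds this by $\sqrt{2D}$. ∎

### 4) The two populations

Let

$$h=\min\{n^{-2/(4\alpha+d)},\,n^{-4/(2\alpha+3d)}\},\qquad\delta=c_0h^\alpha,$$

so that $h^{2\alpha}=\rho_n$. Choose $K$, independently of $n$, so that $nh^{\alpha(2K+2)}\le1$, and apply Lemma A2. The constant $c_0\le1$ will be chosen last.

In population $w\in\{1,2\}$, the feature $X$ is uniform, the label $z$ has conditional probability $\pi_z(x/h)$, and

$$f^w(x,z)=\delta\{t_0F^w_z(x/h)+G^w_{t_0}(x/h)\}.$$

We have $|f^w|\le C\delta$ and

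$$|f^w(x,z)-f^w(x',z)|\le C\delta\min\{1,|x-x'|/h\}\le Cc_0|x-x'|^\alpha. \tag{A.4}$$

Put $\eta=2t_0\delta$. By Lemma A1(i), $\partial_1f^1=\eta b$ and $\partial_2f^2=0$. For small $c_0$, every realization of population $w$ therefore lies in $\mathcal M_w^\infty$.

Let $\mathbb P_w$ be the law of the sample, averaged over $(\pi,\omega)$. Condition on $X_1,\dots,X_n$, and join two subjects if their sup-distance is less than $4h$. Distinct connected components use disjoint sets of the variables $\pi^i,\omega_k$, so they are independent. The labels have the same law in both populations.

Given its labels, the outcomes of a component of size $r$ form a Gaussian location mixture. The mixing law is that of the vector of values of $f^w$, tilted by $\prod_l\pi_{Z_l}(X_l/h)$. It is supported in a ball of radius $C\delta\sqrt r$. Lemma A3 bounds the contribution of the component to $\mathsf H^2$ as follows.

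- If $r=1$, then $K$ moments agree by Lemma A2(iv). The contribution is $O(\delta^{2K+2})$.
- If $r\in\{2,3\}$, the means agree by Lemmas A1(ii) and A2(iii). The contribution is $O(\delta^4)$.
- If $r\ge4$, the contribution is $O(r\delta^2)$.

The expected number of edges is $O(n^2h^d)$. Every subject in a component of size at least four belongs to a connected set of four subjects. Counting spanning trees shows that the expected number of such sets is $O(n^4h^{3d})$. Therefore

$$\mathsf H^2(\mathbb P_1,\mathbb P_2)\lesssim n\delta^{2K+2}+n^2h^d\delta^4+n^4h^{3d}\delta^2\lesssim c_0^2 .$$

Fix $c_0$ small enough that the total variation distance is at most $1/2$ and $\eta\le1$.

### 5) No output suits both populations

Let $\Pi$ be any distribution over functions $g$. Let $\Lambda_1(\Pi)$ be its KL loss for treatment 1 when the true effect is $\eta b$. Let $\Lambda_2(\Pi)$ be its KL loss for treatment 2 when the true effect is $0$. Both are integrated against $\mu$.

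Fix $x$ and the remaining binary variables, and define

$$
\Delta_1=\partial_1g|_{b=1}-\eta,\quad
\Delta_2=-\partial_1g|_{b=-1}-\eta,\quad
\Delta_3=-\partial_2g|_{a=1},\quad
\Delta_4=\partial_2g|_{a=-1}.
$$

Up to sign, these are the four estimation errors. Let $D_1,\dots,D_4$ be the corresponding pointwise KL losses. Since $\partial_2\partial_1g=\partial_1\partial_2g$, we have $\sum_l\Delta_l=-2\eta$ for every $g$.

Put $\zeta_l=e^{\mathrm i\Delta_l}-1$. Because $|1+\zeta_l|=1$, telescoping the product $\prod_l(1+\zeta_l)$ gives

$$\Big|e^{-2\mathrm i\eta}-1-\sum_l\zeta_l\Big|\le\sum_{l<l'}|\zeta_l||\zeta_{l'}|\le\frac32\sum_l|\zeta_l|^2 .$$

Moreover, $\mathbb E_\Pi|\zeta_l|^2=-2\operatorname{Re}\mathbb E_\Pi\zeta_l\le2|\mathbb E_\Pi\zeta_l|$. Taking expectations and applying Lemma A4 yields

$$\eta\le|e^{-2\mathrm i\eta}-1|\le4\sum_l|\mathbb E_\Pi\zeta_l|\le4e\sum_l\sqrt{2D_l}.$$

Squaring and integrating, we get $\Lambda_1(\Pi)+\Lambda_2(\Pi)\ge c\eta^2$ for every $\Pi$. Since $p\ge1/\kappa$, the sum of the two worst-case risks is at least

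$$\kappa^{-1}\big(\mathbb E_{\mathbb P_1}\Lambda_1(\Pi_n)+\mathbb E_{\mathbb P_2}\Lambda_2(\Pi_n)\big)\ge\kappa^{-1}c\eta^2\int d\mathbb P_1\wedge d\mathbb P_2\gtrsim\rho_n .$$

For a Type-I procedure, exchanging the first two binary columns shows that the two worst-case risks are equal. Finally, $\mathcal M_1^\infty\subset\mathcal M_1^\tau$. ∎

## Appendix B: Proof of Theorem 2

### 1) Matched cells

We first set up a device that is also used in Appendix C. Draw $n'\sim\text{Poisson}(n/2)$ and use the first $n'$ subjects, returning zero if $n'>n$. Our point estimates are bounded, so this event costs $O(e^{-cn})$ and we may analyze a Poisson sample.

Partition $[0,1]^d$ into cells of side $h$, where $1/h$ is an integer and $nh^d\le1$. Different cells are independent.

Let $J\subset\{1,\dots,m\}$ have one or two elements. Call a cell *$J$-complete* if it contains exactly $2^{|J|}$ subjects, whose labels agree outside $J$ and take all possible values on $J$. For such a cell, let $\xi$ be the value of $(X,Z)$ for the subject whose labels on $J$ are all $+1$. Let $W=\sum_lY_l\prod_{j\in J}Z_{lj}$, summed over the cell, and write $\partial_J=\prod_{j\in J}\partial_j$. Given the design,

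$$W\sim\mathcal N(\partial_Jf(\xi)+B,\ 2^{|J|}),\qquad|B|\le Ch^\alpha. \tag{B.1}$$

For every $g\ge0$ that does not depend on $z_J$,

$$\mathbb E\sum_{J\text{-complete}}g(\xi)\asymp N_{|J|}\int g\,d\mu,\qquad N_1=n^2h^d,\quad N_2=n^4h^{3d}. \tag{B.2}$$

To see this, note that the expected count in a cell is at most $\kappa/2$. The probability density of a configuration of exactly $r=2^{|J|}$ subjects in the cell is therefore of order $n^r$. Integrating out the positions other than $\xi$ gives the factor $h^{d(r-1)}$.

### 2) Upper bound

Set $\delta=\sqrt{r_n}$, $h\asymp\min\{\delta^{1/\alpha},n^{-1/d}\}$ and $J=\{1\}$. The definition of $r_n$ gives $N_1\delta^2\gtrsim\delta^{-d/\tau}\ge1$.

*The case $\tau<\infty$.* Take a sup-norm $\delta$-net of the functions of $(x,z_2,\dots,z_m)$ whose slices lie in $H^\tau$. Its log-cardinality can be taken to be $O(\delta^{-d/\tau})$ [15]. Let $\hat t$ minimize $L(t)=\sum_{J\text{-complete}}(W-t(\xi))^2$ over the net, and let $t^*$ be a net point within $\delta$ of $T_1$.

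For a net point $t$, put $\Delta=t^*-t$. A complete cell contributes $\Delta^2+2\Delta(W-t^*)$ to $L(t)-L(t^*)$, with all functions evaluated at $\xi$. By (B.1), given the design,

$$\mathbb E\,e^{-\{\Delta^2+2\Delta(W-t^*)\}/8}\le e^{-\Delta^2/16+C\delta|\Delta|}\le1-c\Delta^2+C\delta^2 .$$

Independence of the cells and (B.2) give

$$\mathbb P\{L(t)\le L(t^*)\}\le\exp(-cN_1\|\Delta\|^2+CN_1\delta^2).$$

A union bound gives $\mathbb P(\|\hat t-t^*\|^2>v)\le\exp(CN_1\delta^2-cN_1v)$. Integrating over $v$ shows that $\mathbb E\|\hat t-T_1\|^2\lesssim\delta^2$. We output $\hat f=z_1\hat t/2$.

*The case $\tau=\infty$.* Write $z'=(z_2,\dots,z_m)$, and let $i(x)$ be the cell containing $x$. Use the full sample and the prior

$$g(x,z)=\beta_{i(x),z'}+z_1\theta_{z'}/2,\qquad\theta_{z'}\sim\mathcal N(0,1),\quad\beta_{i,z'}\sim\mathcal N(0,v_n),$$

with all coefficients independent.

Fix $z'$. Let $n_i^\pm$ and $\bar Y_i^\pm$ be the counts and mean outcomes of the two arms with this $z'$ in cell $i$. Put $w_i=n_i^+n_i^-/(n_i^++n_i^-)$, or $w_i=0$ if an arm is empty, and let $S=\sum_iw_i$. As $v_n\to\infty$, the posterior of $\theta_{z'}$ tends to

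$$\mathcal N\Big(\frac{\sum_iw_i(\bar Y_i^+-\bar Y_i^-)}{1+S},\ \frac1{1+S}\Big).$$

Given the design, the numerator has mean $ST_1+O(Sh^\alpha)$ and variance $S$. The expected posterior second moment of $\theta_{z'}-T_1$ is therefore $O(h^{2\alpha}+\mathbb E(1+S)^{-1})$.

On $\{n'\le n\}$, the quantity $2S$ is at least the number of complete cells with this $z'$ in the Poisson sample. That number is a sum of independent indicators with mean of order $N_1$. Chebyshev's inequality gives $\mathbb E(1+S)^{-1}\lesssim1/N_1\lesssim\delta^2$.

For fixed $n$, the posterior variance and the weights in the posterior mean depend on the design through finitely many patterns. A sufficiently large finite $v_n$ thus gives the same bound uniformly. By convexity, the KL loss is at most a quarter of the posterior second moment, so the risk is $O(r_n)$. Clipping the posterior mean of $\theta_{z'}$ to $[-1,1]$ gives a bounded point estimate with the same rate.

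### 3) Lower bound

Given any procedure, choose $\hat T\in[-1,1]$ pointwise so that $e^{\mathrm i\hat T}$ is closest to $\int e^{\mathrm i\partial_1g}d\Pi_n(g)$. On $[-1,1]$ we have $|e^{\mathrm it}-e^{\mathrm it'}|\ge|t-t'|/2$. Lemma A4 then gives $\mathbb E\|\hat T-T_1\|^2\lesssim\mathbb D_{n,1}$, so it suffices to bound squared error from below.

The submodel $p\equiv1$, $f=z_1T(x)/2$ is ordinary Gaussian regression. Its minimax squared $L_2$ risk over a $\tau$-Hölder ball of any fixed radius is at least $cn^{-2/(2+d/\tau)}$ [16], [17]. For $\tau=\infty$ this is the parametric bound. We have obtained the first term of $r_n$.

For the second term, reset $h$ and $\delta$ by $h^\alpha=n^{-2/(2+d/\alpha+d/\tau)}$ and $\delta=c_0h^\alpha$. Partition $[0,1]^d$ into cubes of side $\bar h=1/\lfloor h^{-\alpha/\tau}\rfloor\ge h$. Place a rescaled copy $\psi_l$ of a fixed smooth bump, with values in $[0,1]$, inside each cube. For $\tau=\infty$ there is one cube, and we take $\psi_1\equiv1$.

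Use the random propensities $\pi_z(x/h)$ of Appendix A, with $K$ chosen so that $nh^{\alpha(2K+2)}\le1$. For each binary vector $\sigma$, set

$$t_\sigma=t_0\sum_l\sigma_l\psi_l,\qquad f_\sigma(x,z)=\delta\{t_\sigma(x)F^1_z(x/h)+G^1_{t_\sigma(x)}(x/h)\}.$$

The bound (A.4) still holds, and $T_1=2\delta t_\sigma(x)z_2$. Since $\delta\bar h^{-\tau}\le c_0$ for finite $\tau$, all these populations lie in $\mathcal M_1^\tau$ when $c_0$ is small.

Change one coordinate of $\sigma$, and split the sample into components as in Appendix A. Components that miss the affected cube contribute nothing to $\mathsf H^2$. An isolated subject in the cube contributes $O(\delta^{2K+2})$, by Lemmas A2(iv) and A3. For any other component, use the same $(\pi,\omega)$ under both hypotheses. Joint convexity then bounds its contribution by $C\delta^2$ times its number of subjects in the cube. Hence

$$\mathsf H^2\lesssim n\bar h^d(\delta^{2K+2}+nh^d\delta^2)\lesssim c_0^2 .$$

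For small $c_0$, neighboring mixtures are within total variation $1/2$. There are $\bar h^{-d}$ coordinates, and each changes $T_1$ on its own cube by squared norm of order $\delta^2\bar h^d$. Summing the two-point bounds over cubes (Assouad's lemma [17]) gives risk at least $c\delta^2$. This is the second term of $r_n$. ∎

## Appendix C: Proof of Theorem 3

Put $e_j=\|t_j-T_j\|$ and $D_{jk}=\|\partial_kt_j-\partial_jt_k\|$. Since $\partial_kT_j=\partial_jT_k$, we have $D_{jk}\le2(e_j+e_k)$. For each pair of indices we will declare one winner, in such a way that

$$D_{jk}^2\,\mathbb P(k\text{ beats }j)\lesssim e_j^2+\rho_n\qquad\text{for all }j\ne k. \tag{C.1}$$

We use the matched cells of Appendix B. Ties are broken arbitrarily.

### 1) Comparison by pairs, for $\alpha\le d/6$

Take $1/h=\lceil n^{2/(4\alpha+d)}\rceil$, so that $nh^d\le1$. Define

$$L_j=\sum_{\{j\}\text{-complete}}\{(W-t_j(\xi))^2-2\}.$$

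The index with the smaller statistic wins. By (B.1), (B.2) and independence of the cells,

$$cN_1e_j^2-CN_1h^{2\alpha}\le\mathbb EL_j\le CN_1(e_j^2+h^{2\alpha}),\qquad\operatorname{Var}L_j\le CN_1 .$$

On the event that $k$ beats $j$, it follows that

$$e_k^2\lesssim e_j^2+h^{2\alpha}+\frac{|L_j-\mathbb EL_j|+|L_k-\mathbb EL_k|}{N_1}.$$

Multiplying by the indicator of that event and taking expectations gives

$$e_k^2\,\mathbb P(k\text{ beats }j)\lesssim e_j^2+h^{2\alpha}+N_1^{-1/2}.$$

The last two terms are of order $\rho_n$, which proves (C.1).

### 2) Comparison by quadruples, for $\alpha>d/6$

Take $1/h=\lceil n^{4/(2\alpha+3d)}\vee n^{1/d}\rceil$. Then $nh^d\le1$ and $h^{2\alpha}+1/N_2\lesssim\rho_n$. Put $\theta_j=\partial_kt_j$, $\theta_k=\partial_jt_k$ and $\Delta=\theta_j-\theta_k$. Define

$$S=\sum_{\{j,k\}\text{-complete}}\{(W-\theta_k(\xi))^2-(W-\theta_j(\xi))^2\}.$$

Index $j$ wins if $S>0$, and index $k$ wins if $S<0$.

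Each summand equals $\Delta^2+2\Delta(W-\theta_j)$. Given the design, its mean is at least $\Delta^2/2-2(\partial_j\partial_kf-\theta_j+B)^2$, and its second moment is at most $C\Delta^2$. By (B.2),

$$\mathbb ES\ge N_2\{cD_{jk}^2-C(e_j^2+h^{2\alpha})\},\qquad\operatorname{Var}S\le CN_2D_{jk}^2 .$$

If $cD_{jk}^2\le2C(e_j^2+h^{2\alpha})$, then (C.1) is immediate. Otherwise Chebyshev's inequality gives $\mathbb P(S\le0)\lesssim1/(N_2D_{jk}^2)$, and (C.1) follows again.

### 3) Assembling one regression function

Expand functions as $g=\sum_{A\subset\{1,\dots,m\}}g_A(x)\prod_{j\in A}z_j$, and put $u_j=z_jt_j/2$. Orthogonality gives

$$e_j^2=4\sum_{A\ni j}\|u_{j,A}-f_A\|^2,\qquad D_{jk}^2=16\sum_{A\ni j,k}\|u_{j,A}-u_{k,A}\|^2 .$$

For nonempty $A$ and $j\in A$, define the score

$$s_A(j)=\max\{D_{jk}:k\in A,\ k\text{ beats }j\},$$

with an empty maximum equal to zero. Let $j(A)$ minimize the score over $A$. Set $\hat f_A=u_{j(A),A}$ and $\hat f_\emptyset=0$.

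Fix $j\in A$, and let $k=j(A)$. If $k\ne j$, one of the two beats the other, so $D_{jk}\le\max\{s_A(j),s_A(k)\}=s_A(j)$. In all cases, then, $\|\hat f_A-f_A\|\le e_j+s_A(j)$. By (C.1),

$$\mathbb E\,s_A(j)^2\le\sum_{k\ne j}D_{jk}^2\,\mathbb P(k\text{ beats }j)\lesssim e_j^2+\rho_n .$$

Since $\|\partial_j\hat f-T_j\|^2=4\sum_{A\ni j}\|\hat f_A-f_A\|^2$, the theorem follows. ∎

## Appendix D: Proof of Theorem 4

Theorems 1 and 2 give $I_n^{\rm I}\gtrsim r_n\vee\rho_n$. For $\alpha>d/2$, Theorem 2 alone suffices, since $\rho_n=1/n\le r_n$.

For the upper bound, split the sample in half. On the first half, compute the bounded effect estimate $t_j$ of Theorem 2 for each $j$, as if $Z_j$ were the treatment. On the second half, apply Theorem 3. The resulting estimator satisfies

$$\sup_{\mathcal M_j^\tau}\mathbb D_{n,j}\lesssim r_n+\rho_n\qquad\text{for every }j.$$

Now permute the binary columns uniformly at random before fitting, and undo the permutation afterwards. This makes the procedure Type-I. Its risk is an average of risks covered by the last display, so the bound is preserved.

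It remains to compare exponents. Put $A=d/\alpha$ and $D=d/\tau$. There is a polynomial gap exactly when both $2/(2+D)$ and $4/(2+A+D)$ exceed the exponent of $1/\rho_n$. Otherwise the ratio is bounded.

- For $A\ge6$, that exponent is $4/(4+A)$. The conditions are $D<A/2$ and $D<2$, which reduce to $D<2$.
- For $2<A\le6$, it is $8/(2+3A)$. The conditions are $D<3(A-2)/4$ and $D<(A-2)/2$, which reduce to the latter.
- For $A\le2$, it is $1$, and there is no gap.

Together, these cases give the condition $D<\min\{2,A/2-1\}$. ∎
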